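\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\artanh}{artanh}

\title{Ising Models with Hidden Markov Structure:\\ One, Three or Five Translation-Invariant Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the model of Herrera, Rozikov and Velasco, in which a hidden and an observed Ising layer on a Cayley tree of order $k\geq 2$ are coupled by an emission term. For a constant emission term they found three translation-invariant splitting Gibbs measures (TIGMs) at low temperature, and conjectured that there are no others.

We prove this conjecture and determine the exact number of TIGMs for every spin-flip symmetric emission term, every $k\geq2$ and every temperature. For $k\leq 5$ the number is one or three. For each $k\geq 6$ there is an explicit tricritical emission strength, beyond which exactly five TIGMs exist on an interval of couplings. For arbitrary emission terms we find the exact range of couplings in which the TIGM is always unique, and we give an explicit condition for the existence of at least three TIGMs.
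\end{abstract}

\section{Introduction}

Gibbs measures have long served as models for inference from noisy data (e.g., \cite{Gem}, \cite{Ni}, \cite{Wa}). On a tree, the homogeneous Markov chains among them correspond to the fixed points of a finite-dimensional map (see \cite{Ge}, \cite{Ro}). Different fixed points give different predictions from the same data, so one wants to know how many there are.

In this paper we count them for the two-layer model of Herrera, Rozikov and Velasco \cite{HRV}. The model has a coupling parameter $\theta>0$ and three emission parameters $a,b,c>0$. Put
$$\theta_0=\frac{k+1}{k-1},\qquad \hat\theta=\max\{\theta,\theta^{-1}\},\qquad \hat a=\max\{a,a^{-1}\}.$$
The main result of \cite{HRV} (Theorem 2 there) concerns the point $a=b=c=1$, where the layers do not interact. It gives at least one translation-invariant splitting Gibbs measure (TIGM) for $\hat\theta<\theta_0$ and at least three for $\hat\theta>\theta_0$, and this list is conjectured to be complete. For the symmetric emission terms, $a=b$, $c=1$, with $k\geq2$, the spin-flip symmetric solution is shown there to be unique, and other solutions are examined numerically for $k=2$.

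Our results, valid for all $k\geq 2$, are the following.
\begin{itemize}
\item The conjecture of \cite{HRV} is true (Proposition \ref{pprod}).
\item If $\hat\theta\leq\theta_0$, there is exactly one TIGM for \emph{all} $a,b,c$. If $\hat\theta>\theta_0$, there are at least three on an explicit open set of $(a,b,c)$, which contains any given triple when $\hat\theta$ is large (Theorem \ref{tgen}).
\item For $a=b$, $c=1$ we find the exact number of TIGMs for all $a$ and $\theta$ (Theorem \ref{tmain}, the main result). If $k\leq 5$, it passes from one to three at an explicit value $\theta_c$. If $k\geq 6$, the same holds for $\hat a\leq a_k$, with $a_k$ explicit. For $\hat a>a_k$ there are exactly five TIGMs when $\hat\theta$ lies in an interval $(\theta_*,\theta_c)$.
\end{itemize}

Apart from \cite{HRV}, the closest work we know is that of Hu, Izmailian and Oganesyan \cite{HIO}. They wrote the recursion for a general two-layer Ising model on the Bethe lattice and found, for ferromagnetic layers, where non-symmetric solutions branch off the symmetric one. Our coordinates in Subsection \ref{ssym} are a logarithmic form of theirs, and their branching condition gives our $\theta_c$ when the two couplings are taken opposite. That local condition does not determine the number of solutions. For this we need a global analysis of the non-symmetric branch.

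A tricritical point that exists only for large degree was found for a mixed-spin model in \cite{SS}. The TIGMs of the Potts model were classified in \cite{KRK}. Other models with two variables per vertex are studied in \cite{AHRV} and \cite{HOR}. The proof of Theorem \ref{tgen} uses two known ideas: to control the Jacobian of a tree recursion through the spectrum of the interaction (\cite{GSV}, \cite{GSVY}), and to deduce uniqueness of a fixed point from the sign of a Jacobian determinant (cf. \cite{WF}).

Section 2 defines the model and Section 3 recalls the equations for its Gibbs measures. Section 4 contains the theorems and their proofs. Section 5 interprets them in terms of prediction of hidden spins.

\section{Preliminaries}

{\bf Cayley tree.} Let $\Gamma^k=(V,L)$, $k\geq2$, be the infinite tree in which all vertices have degree $k+1$. Choose a root $x^0$. We write $W_n$ and $V_n$ for the sphere and the ball of radius $n$ around $x^0$, and $L_n$ for the set of edges inside $V_n$. For $x\in W_n$, let $S(x)$ be the set of neighbors of $x$ in $W_{n+1}$.

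{\bf The model.} Each vertex $x$ carries a hidden spin $s(x)$ and an observed spin $\sigma(x)$, both in $I=\{-1,1\}$. The Hamiltonian of \cite{HRV} is
\begin{equation}\label{Ha}
H(s,\sigma)=-J\sum_{\langle x,y\rangle\in L}\big(s(x)s(y)-\sigma(x)\sigma(y)\big)-\sum_{x\in V}p(\sigma(x)|s(x)),
\end{equation}
where $J\in\mathbb R$ and the emission term $p$ is a real function on $I\times I$.

{\bf Parameters.} Let $\beta>0$ be the inverse temperature and $\theta=e^{2J\beta}$. We list the set $E=I\times I$ of single-site states $(s,\sigma)$ in the order $(-1,-1)$, $(-1,1)$, $(1,-1)$, $(1,1)$. The edge weights and the site weights are
$$Q_{(s,\sigma),(s',\sigma')}=\theta^{(ss'-\sigma\sigma')/2},\qquad
\lambda(s,\sigma)=e^{\beta(p(\sigma|s)-p(-1|-1))},$$
and we write $\lambda=(1,a,b,c)$. The emission term is \emph{symmetric} if $p(-\sigma|-s)=p(\sigma|s)$, that is, if $a=b$ and $c=1$.

Products, powers, exponentials and logarithms of vectors are taken coordinatewise. The sign $\propto$ means equality up to a positive factor.

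\section{The compatibility of measures}

Let $H_n$ be the sum (\ref{Ha}) restricted to $L_n$ and $V_n$. Given vectors $h_x\in\mathbb R^E$, $x\neq x^0$, consider for $n\geq1$ the probability distributions
\begin{equation}\label{mun}
\mu_n(s_n,\sigma_n)\propto\exp\Big\{-\beta H_n(s_n,\sigma_n)+\sum_{x\in W_n}h_x(s_n(x),\sigma_n(x))\Big\}
\end{equation}
on $E^{V_n}$.

\begin{defn}
The distributions (\ref{mun}) are compatible if $\mu_n$ is the marginal of $\mu_{n+1}$ for each $n\geq1$. Their extension to $E^V$ is then a splitting Gibbs measure. As in \cite{HRV}, it is called a TIGM if $h_x$ does not depend on $x$.
\end{defn}

The next statement is Theorem 1 of \cite{HRV} in matrix notation.

\begin{thm}[\cite{HRV}]\label{tcomp}
The distributions (\ref{mun}) are compatible iff the vectors $X_x=\lambda e^{h_x}$ satisfy $X_x\propto\lambda\prod_{y\in S(x)}QX_y$ for all $x\neq x^0$.
\end{thm}

Thus TIGMs come from positive vectors $X$ with
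\begin{equation}\label{fix}
X\propto\lambda\,(QX)^k.
\end{equation}
With the normalization $X=(1,u,v,w)$ this is the system studied in \cite{HRV}:
\begin{equation}\label{ABC}
\begin{array}{l}
u=a\left(\dfrac{\theta+u+v+\theta^{-1}w}{1+\theta u+\theta^{-1}v+w}\right)^k,\\[4mm]
v=b\left(\dfrac{\theta^{-1}+u+v+\theta w}{1+\theta u+\theta^{-1}v+w}\right)^k,\\[4mm]
w=c\left(\dfrac{1+\theta^{-1}u+\theta v+w}{1+\theta u+\theta^{-1}v+w}\right)^k.
\end{array}
\end{equation}
(The expressions of $a$ and $b$ through $p$ are interchanged in \cite{HRV}. This plays no role in the analysis of (\ref{ABC}).)

\begin{lemma}\label{lbasic}
The TIGMs are in bijection with the positive solutions of (\ref{ABC}). Their number is unchanged under $(\theta,a,b,c)\mapsto(\theta^{-1},b,a,c)$. For $a=b$, $c=1$ it is also unchanged under $a\mapsto a^{-1}$.
\end{lemma}

\begin{proof}
Summing $\mu_1$ over the states on $W_1$, we find that the law at the root is proportional to
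\begin{equation}\label{marg}
\lambda(QX)^{k+1}\propto X\cdot QX\propto\lambda^{-1/k}X^{(k+1)/k}.
\end{equation}
So the measure determines $X$ up to a factor. The first symmetry is the exchange of $u$ and $v$ in (\ref{ABC}). The second comes from the relabelling $\sigma\mapsto-\sigma$, which preserves $Q$ and turns $(1,a,a,1)$ into $a(1,a^{-1},a^{-1},1)$.
\end{proof}

\section{Translation-invariant Gibbs measures}

\subsection{Case: $c=ab$}

This case contains $a=b=c=1$. For that point it is conjectured in \cite{HRV} that each positive solution of (\ref{ABC}) lies in one of the sets
$$I_1=\{u=1,\ v=w\},\qquad I_2=\{v=1,\ u=w\},\qquad I_3=\{w=1,\ u=v\}.$$

\begin{pro}\label{pprod}
If $c=ab$, then for positive $u,v,w$ the system (\ref{ABC}) is equivalent to
\begin{equation}\label{dec}
w=uv,\qquad u=a\left(\frac{\theta+u}{1+\theta u}\right)^k,\qquad v=b\left(\frac{1+\theta v}{\theta+v}\right)^k.
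\end{equation}
In particular, for $a=b=c=1$ all positive solutions lie in $I_1\cup I_2$.
\end{pro}

\begin{proof}
Let $QX=(n_0,n_1,n_2,n_3)$. Expanding the products gives
$$n_0n_3-n_1n_2=-(\theta-\theta^{-1})^2(w-uv).$$
On the other hand, (\ref{ABC}) gives
$$w-uv=ab\,n_0^{-2k}\big((n_0n_3)^k-(n_1n_2)^k\big).$$
The signs in these two identities are consistent only if $w=uv$. When $w=uv$, the fractions in (\ref{ABC}) factor and the system becomes (\ref{dec}).

Let $a=b=1$. If $\theta\geq1$, the right side of the equation for $u$ is non-increasing, so $u=1$ and $w=v$. If $\theta\leq1$, then in the same way $v=1$ and $w=u$.
\end{proof}

\subsection{Case: arbitrary $a$, $b$, $c$}

Let $\theta>1$ and $t=(\theta-1)/(\theta+1)$. Then
\begin{equation}\label{Qt}
Q_{(s,\sigma),(s',\sigma')}\propto(1+tss')(1-t\sigma\sigma'),
\end{equation}
and $\theta\leq\theta_0$ is equivalent to $kt\leq1$. For a positive vector $X$ put $P_{ij}=Q_{ij}X_j/(QX)_i$. This stochastic matrix is reversible with respect to the probability vector $\pi\propto X\cdot QX$, so its eigenvalues are real.

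\begin{lemma}\label{leig}
For every positive $X$, the second largest eigenvalue of $P$ is at most $t$. It is smaller than $t$ unless $X(1,\sigma)=X(-1,\sigma)$ for both values of $\sigma$.
\end{lemma}

\begin{proof}
Let $U=(s,\sigma)$ and $U'=(s',\sigma')$ be random states with joint law proportional to
$$X(s,\sigma)(1+\sqrt t\,\sigma)\cdot(1+tss')\cdot X(s',\sigma')(1-\sqrt t\,\sigma').$$
By (\ref{Qt}), the average of the laws of $(U,U')$ and $(U',U)$ is $\pi_iP_{ij}$. Hence for $\varphi\in\mathbb R^E$
$$\langle\varphi,P\varphi\rangle_\pi=\mathbb E\,\varphi(U)\varphi(U'),\qquad
\langle\varphi,\varphi\rangle_\pi=\tfrac12\big(\mathbb E\,\varphi(U)^2+\mathbb E\,\varphi(U')^2\big).$$

The law of $(s,s')$ is proportional to $(1+\alpha s)(1+tss')(1+\alpha's')$ for some $\alpha,\alpha'\in(-1,1)$. The correlation coefficient of a $2\times2$ table is its determinant divided by the square root of the product of its row and column sums. For $(s,s')$ it equals
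$$t'=t\sqrt{\frac{(1-\alpha^2)(1-\alpha'^2)}{(1-t^2\alpha^2)(1-t^2\alpha'^2)}}\leq t.$$
Given $(s,s')$, the states $U$ and $U'$ are independent, with laws depending only on $s$ and only on $s'$, respectively. Also, every function of one spin is affine. So on the hyperplane $\mathbb E\,\varphi(U)=0$ we have
$$\langle\varphi,P\varphi\rangle_\pi
=\mathrm{Cov}\big(\mathbb E[\varphi(U)|s],\,\mathbb E[\varphi(U')|s']\big)
\leq t'\sqrt{\mathbb E\,\varphi(U)^2\;\mathbb E\,\varphi(U')^2}\leq t'\langle\varphi,\varphi\rangle_\pi.$$
By the min-max principle the second eigenvalue is at most $t'$.

If $t'=t$, then $\alpha=\alpha'=0$. This means that both sums $\sum_\sigma X(s,\sigma)(1\pm\sqrt t\,\sigma)$ are independent of $s$, and then so is $X(s,\sigma)$.
\end{proof}

For $\theta>\theta_0$ put
$$\phi(y)=k\log\frac{1+\theta e^y}{\theta+e^y},\qquad h_*(\theta)=\max_{y\geq0}\,(\phi(y)-y).$$
Up to normalization, $h_*$ is the critical field of the ordinary Ising model on $\Gamma^k$ (see \cite[Chapter 12]{Ge}). It is positive because $\phi'(0)=kt>1$. Taking $y=\log\theta$ shows that $h_*(\theta)\geq(k-1)\log\theta-k\log2$.

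\begin{thm}\label{tgen}
Let $k\geq2$ and $a,b,c>0$.
\begin{itemize}
\item[1.] If $\frac{k-1}{k+1}\leq\theta\leq\frac{k+1}{k-1}$, there is exactly one TIGM.
\item[2.] There are at least three TIGMs if
$$\theta>\theta_0\quad\text{and}\quad\max\{|\log b|,|\log(c/a)|\}<h_*(\theta),$$
and also if $\theta<\theta_0^{-1}$ and $\max\{|\log a|,|\log(c/b)|\}<h_*(\theta^{-1})$.
\end{itemize}
In particular, the TIGM is unique for all emission terms if and only if $\hat\theta\leq\theta_0$.
\end{thm}

\begin{proof}
The case $\theta=1$ is trivial, so by Lemma \ref{lbasic} we may assume $\theta>1$.

1. Consider the map $\Phi(Y)=Y-k\log(Qe^Y)$ of $\mathbb R^E/\mathbb R\mathbf 1\cong\mathbb R^3$ to itself. Equation (\ref{fix}) says that $\Phi(\log X)=\log\lambda$. Since $Q$ has positive entries, $\Phi(Y)-Y$ is bounded in the quotient, so $\Phi$ is proper. The derivative of $\Phi$ is induced by $\mathrm{Id}-kP$, and passing to the quotient removes the eigenvalue $1$ of $P$.

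If $kt<1$, this derivative is everywhere invertible by Lemma \ref{leig}. By Hadamard's theorem (see \cite{Go}), a proper $C^1$ map of $\mathbb R^n$ to itself with everywhere invertible derivative is a diffeomorphism. So there is exactly one solution.

Let $kt=1$. A solution exists by Brouwer's theorem, and we show that $\Phi$ is still injective. By Lemma \ref{leig}, its derivative is invertible off the line $\mathcal L=\{Y:\ Y(1,\cdot)=Y(-1,\cdot)\}$. Suppose that $\Phi(Y)=\Phi(Y')$ with $Y\neq Y'$.

{\it Case: $Y,Y'\notin\mathcal L$.} By the implicit function theorem both preimages persist when $t$ is slightly decreased. This contradicts injectivity for $kt<1$.

{\it Case: $Y\in\mathcal L$, $Y'\notin\mathcal L$.} A small ball around $Y'$ is mapped onto a neighborhood of $\Phi(Y)$. So a point off $\mathcal L$ close to $Y$ has the same image as a point of this ball, and we are in the previous case.

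{\it Case: $Y,Y'\in\mathcal L$.} The map $\Phi$ preserves $\mathcal L$. In the coordinate $y=Y(\cdot,1)-Y(\cdot,-1)$ it acts by $y\mapsto y+k\log\frac{1+\theta e^y}{\theta+e^y}$. This function is strictly increasing, which is again a contradiction.

2. Let $T:\mathbb R^3\to\mathbb R^3$ be the right side of (\ref{ABC}) in the coordinates $(y_1,y_2,y_3)=(\log u,\log v,\log(w/u))$. It is continuous and bounded. Put $\tilde X(s,\sigma)=\sum_{\sigma'}(1-t\sigma\sigma')X(s,\sigma')$. The number $\tilde y_\sigma=\log(\tilde X(1,\sigma)/\tilde X(-1,\sigma))$ lies between $y_2$ and $y_3$, and by (\ref{Qt})
$$T_2=\log b+\phi(\tilde y_{-1}),\qquad T_3=\log(c/a)+\phi(\tilde y_{1}).$$
Choose $y_*>0$ with $\phi(y_*)-y_*=h_*(\theta)$. The function $\phi$ is odd and increasing. Hence $y_2,y_3\geq y_*$ implies $T_2,T_3>y_*$, and $y_2,y_3\leq-y_*$ implies $T_2,T_3<-y_*$.

Take a large open cube $O$ centered at the origin, and put $O_\pm=\{y\in O:\ \pm y_2>y_*,\ \pm y_3>y_*\}$. For each of the convex sets $O$, $O_+$, $O_-$, the map $T$ sends its closure into the set itself. So $\mathrm{Id}-T$ has Brouwer degree $1$ on each of them, and degree $-1$ on $O\setminus(\overline O_+\cup\overline O_-)$. This gives three distinct fixed points.
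\end{proof}

\subsection{Case: $a=b$, $c=1$}\label{ssym}

We first define the critical values. The function
$$\mathcal A(q)=q^2\left(\frac{k^2-q^{-2}}{k^2-q^2}\right)^{(k+1)/2}$$
is an increasing bijection of $[1,k)$ onto $[1,\infty)$. Put
\begin{equation}\label{thc}
q=\mathcal A^{-1}(\hat a),\qquad \theta_c=\theta_c(k,a)=\sqrt{\frac{(k+q)(kq+1)}{(k-q)(kq-1)}}.
\end{equation}
For $2\leq k\leq5$ put $a_k=\infty$. For $k\geq6$ put
\begin{equation}\label{ak}
q_k=\frac{\sqrt2\,(k+1)+\sqrt{3(k^2+1)}}{\sqrt{k^2-4k+1}},\qquad a_k=\mathcal A(q_k).
\end{equation}
Here $q_k$ is the root greater than $1$ of $(k^2-4k+1)(q-q^{-1})^2=8(k+1)^2$. The inequality $q_k<k$ reduces to $(k^2+1)(k^2-6k+1)>0$, so it holds for $k\geq6$.

By Lemma \ref{lbasic} we may assume, in all lemmas of this subsection, that $\theta>1$ and $a\geq1$. We show that for fixed $a$ the non-symmetric solutions form, up to the spin flip, a single curve. We then prove that $\theta$ has at most one critical point on this curve.

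\subsubsection{Reduction to a curve}

On the sector $D=\{(\xi,\eta):\ 0<\xi/k<\eta<k\xi\}$ define
$$\nu_1=\frac{\sinh^2\xi}{\sinh^2k\eta},\qquad \nu_2=\frac{\sinh^2\eta}{\sinh^2k\xi}.$$
Both numbers lie in $(0,1)$. With $\psi(\nu)=\nu(1-\nu)^{-(k+1)}$ put
$$A(\xi,\eta)=\frac12\log\frac{\psi(\nu_1)}{\psi(\nu_2)},\qquad
B(\xi,\eta)=\artanh\frac{\tanh\xi}{\tanh k\eta}+\artanh\frac{\tanh\eta}{\tanh k\xi}.$$

\begin{lemma}\label{lred}
The number of TIGMs is $1+2\mathcal N$, where $\mathcal N$ is the number of points of $D$ at which $A=\log a$ and $B=\log\theta$.
\end{lemma}

\begin{proof}
Let $\ell=\log\theta>0$. Up to a factor, a positive vector has a unique representation
$$X=(e^{-k\xi},\ re^{-k\eta},\ re^{k\eta},\ e^{k\xi}),\qquad \xi,\eta\in\mathbb R,\quad r>0.$$
Equation (\ref{fix}) holds iff there are $N_1,N_2>0$ such that
\begin{equation}\label{NN}
QX=2(N_1e^{-\xi},\ N_2e^{-\eta},\ N_2e^{\eta},\ N_1e^{\xi}),\qquad r=a(N_2/N_1)^k.
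\end{equation}
Taking sums and differences, we rewrite the first condition as
\begin{equation}\label{four}
\begin{array}{ll}
N_1\sinh\xi=r\sinh\ell\,\sinh k\eta,\qquad & N_1\cosh\xi=\cosh k\xi+r\cosh\ell\,\cosh k\eta,\\[1mm]
N_2\sinh\eta=\sinh\ell\,\sinh k\xi, & N_2\cosh\eta=r\cosh k\eta+\cosh\ell\,\cosh k\xi.
\end{array}
\end{equation}
So $\xi$ and $\eta$ have the same sign, and $(\xi,\eta)\mapsto(-\xi,-\eta)$ maps solutions to solutions.

{\bf Subcase:} $\xi=\eta=0$. The system reduces to $r=a\big(\frac{r+\cosh\ell}{1+r\cosh\ell}\big)^k$. The right side is decreasing, so there is exactly one solution, as noted in \cite{HRV}.

{\bf Subcase:} $\xi,\eta>0$. Put $\varrho=r\cosh k\eta/\cosh k\xi$. Elimination of $N_1$, $N_2$ turns (\ref{four}) into
$$\sinh\ell\,\frac{\tanh k\eta}{\tanh\xi}=\cosh\ell+\varrho^{-1},\qquad
\sinh\ell\,\frac{\tanh k\xi}{\tanh\eta}=\cosh\ell+\varrho.$$
Both fractions must exceed $1$, so $(\xi,\eta)\in D$. Write them as $\coth\alpha_1$ and $\coth\alpha_2$. Then $B=\alpha_1+\alpha_2$, and the equations read
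$$\varrho^{-1}=\frac{\sinh(\ell-\alpha_1)}{\sinh\alpha_1},\qquad \varrho=\frac{\sinh(\ell-\alpha_2)}{\sinh\alpha_2}.$$
The product of the right sides increases with $\ell>\max\{\alpha_1,\alpha_2\}$ and equals $1$ at $\ell=\alpha_1+\alpha_2$. So a solution $\varrho>0$ exists iff $\ell=B$, and then $\varrho=\sinh\alpha_1/\sinh\alpha_2$. We have
$$\sinh^2\alpha_1=\frac{\nu_1\cosh^2k\eta}{1-\nu_1},\qquad \sinh^2\alpha_2=\frac{\nu_2\cosh^2k\xi}{1-\nu_2}.$$
Together with the left column of (\ref{four}), this gives
\begin{equation}\label{rN}
r^2=\frac{\nu_1(1-\nu_2)}{\nu_2(1-\nu_1)},\qquad \frac{N_1^2}{N_2^2}=r^2\,\frac{\nu_2}{\nu_1}=\frac{1-\nu_2}{1-\nu_1}.
\end{equation}
The second condition in (\ref{NN}) now becomes $a^2=\psi(\nu_1)/\psi(\nu_2)$.
\end{proof}

Below we use the abbreviations
$$c_1=\coth\xi,\quad C_1=\coth k\xi,\quad c_2=\coth\eta,\quad C_2=\coth k\eta,\quad m_i=\frac{1+k\nu_i}{1-\nu_i}.$$

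\begin{lemma}\label{lcurve}
The set $\{A=\log a\}$ is the graph of a smooth function $\eta(\xi)\leq\xi$, $\xi\in(0,\infty)$. If a dot denotes $d/d\xi$ along this graph, then
\begin{equation}\label{mono}
\dot\eta>0,\qquad\dot\nu_1<0,\qquad\dot\nu_2<0,\qquad\nu_1\nu_2<k^{-4},\qquad\nu_2<k^{-2}.
\end{equation}
As $\xi\to0$ we have $\nu_1\to q^2/k^2$, $\nu_2\to1/(kq)^2$ and $B\to\log\theta_c$. As $\xi\to\infty$ we have $B\to\infty$.
\end{lemma}

\begin{proof}
Since $\nu_i\psi'(\nu_i)/\psi(\nu_i)=m_i$, we have
\begin{equation}\label{dA}
A_\xi=m_1c_1+km_2C_1>0,\qquad -A_\eta=m_2c_2+km_1C_2>0.
\end{equation}
As $\eta$ runs over $(\xi/k,k\xi)$, the function $A$ decreases from $+\infty$ to $-\infty$, and it vanishes at $\eta=\xi$. This gives $\eta(\xi)\leq\xi$ and $\dot\eta>0$.

Along the graph $m_1\dot\nu_1/\nu_1=m_2\dot\nu_2/\nu_2$. Also, since $c_i<kC_i$,
$$\dot\nu_1/\nu_1+\dot\nu_2/\nu_2=2(c_1-kC_1)+2(c_2-kC_2)\dot\eta<0.$$
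Hence both $\dot\nu_i$ are negative. The last two inequalities in (\ref{mono}) follow from $\sinh ky>k\sinh y$ for $y>0$, and from $\nu_2\leq\nu_1$.

As $\xi\to0$, the $\nu_i$ have limits by monotonicity, and the product of these limits is $k^{-4}$. The limit of $\nu_1$ lies in $[k^{-2},1)$, because $\nu_1\geq\nu_2$ and $\psi(\nu_1)=a^2\psi(\nu_2)\leq a^2\psi(k^{-2})$. Write it as $\tilde q^2/k^2$. In the limit the equation $A=\log a$ becomes $\mathcal A(\tilde q)=a$, so $\tilde q=q$. Therefore $\xi/\eta\to q$ and
$$B\to\artanh(q/k)+\artanh(1/(kq))=\log\theta_c.$$
As $\xi\to\infty$, also $\eta\to\infty$, and both arguments of $\artanh$ in $B$ tend to $1$.
\end{proof}

\subsubsection{The derivative of $B$ along the curve}

Let $d_j=\sin^2(j\pi/k)$. All sums and products over $j$ run from $1$ to $k-1$. We use the classical formulas
\begin{equation}\label{prod}
\sinh^2ky=k^2z\prod_j\Big(1+\frac z{d_j}\Big),\qquad z=\sinh^2y,
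\end{equation}
\begin{equation}\label{sums}
\sum_jd_j=\frac k2,\qquad\sum_j\frac1{d_j}=\frac{k^2-1}3,\qquad\sum_j\frac1{d_j^2}=\frac{(k^2-1)(k^2+11)}{45}.
\end{equation}
For $z\geq0$ define
$$\Lambda(z)=\sum_j\frac1{z+d_j},\qquad\gamma(z)=\sum_j\frac{1-d_j}{z+d_j}=(1+z)\Lambda(z)-(k-1),$$
$$\delta=\Lambda+2z\gamma',\qquad f=\gamma+\delta,\qquad g=(k-1)\gamma-\delta=k\gamma-f.$$
Explicitly,
\begin{equation}\label{ff}
f(z)=\sum_j\left(\frac{2d_j(1-d_j)}{(z+d_j)^2}+\frac{d_j}{z+d_j}\right).
\end{equation}
By (\ref{sums}),
\begin{equation}\label{zero}
\begin{array}{c}
\gamma(0)=\dfrac{(k-1)(k-2)}3,\qquad\delta(0)=\dfrac{k^2-1}3,\qquad g(0)=\dfrac{(k-1)(k^2-4k+1)}3,\\[4mm]
|f'(0)|=\dfrac{(k^2-1)(4k^2-1)}{45}.
\end{array}
\end{equation}

Logarithmic differentiation of (\ref{prod}) gives $k\coth ky-\coth y=\Lambda(z)\sinh y\cosh y$. Multiplying this identity by $\coth y$, and differentiating it, we get respectively
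\begin{equation}\label{hyp}
k(\coth y\coth ky-1)=\frac1z+\gamma(z),\qquad\frac1z-\frac{k^2}{\sinh^2ky}=\delta(z).
\end{equation}
In particular $\delta>0$, so $f>\gamma\geq0$ and $g<(k-1)\gamma$.

Put $z_1=\sinh^2\xi$ and $z_2=\sinh^2\eta$. We write $f_i=f(z_i)$, $f_i'=f'(z_i)$, and similarly for $\Lambda,\gamma,\delta,g$.

\begin{lemma}\label{lG}
Along the curve of Lemma \ref{lcurve}, $\dot B$ has the same sign as
\begin{equation}\label{G}
G=2k(k+1)-k^3\nu_1\nu_2(2k+2+\gamma_1+\gamma_2)+f_1+f_2-k\nu_1g_1-k\nu_2g_2.
\end{equation}
Moreover,
\begin{equation}\label{G0}
G(0+)=\frac{k-1}{3k}\Big(8(k+1)^2-(k^2-4k+1)(q-q^{-1})^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot B=\mathcal J/|A_\eta|$, where $\mathcal J=B_\eta A_\xi-B_\xi A_\eta$. From
$$2B=\log\frac{\sinh(k\eta+\xi)\,\sinh(k\xi+\eta)}{\sinh(k\eta-\xi)\,\sinh(k\xi-\eta)}$$
we get
$$B_\xi=\frac{C_2}{1-\nu_1}-\frac{k\nu_2c_2}{1-\nu_2},\qquad B_\eta=\frac{C_1}{1-\nu_2}-\frac{k\nu_1c_1}{1-\nu_1}.$$
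Combine this with (\ref{dA}) and with the identities $C_2^2-\nu_1c_1^2=1-\nu_1$ and $C_1^2-\nu_2c_2^2=1-\nu_2$. The result is
$$\mathcal J=k(m_1+m_2)+\sum_{i=1}^2c_iC_i\,\frac{1-k(k-1)\nu_i-k^3\nu_1\nu_2}{(1-\nu_1)(1-\nu_2)}.$$
By (\ref{hyp}), $kc_iC_i=k+z_i^{-1}+\gamma_i$. Therefore
\begin{equation}\label{JJ}
k(1-\nu_1)(1-\nu_2)\mathcal J=2k(k+1)(1-k^2\nu_1\nu_2)+\sum_{i=1}^2\Big(\frac1{z_i}+\gamma_i\Big)\big(1-k(k-1)\nu_i-k^3\nu_1\nu_2\big).
\end{equation}

We now remove the singular factors $1/z_i$. Let $\zeta_i=z_i^{-1}-\delta_i$. By (\ref{hyp}), $k^2\nu_1/z_1=\zeta_2$ and $k^2\nu_2/z_2=\zeta_1$. Hence
$$\frac{k^4\nu_1\nu_2}{z_1}=k^2\nu_2\zeta_2=\zeta_1-k^2\nu_2\delta_2,\qquad \frac{k^4\nu_1\nu_2}{z_2}=\zeta_2-k^2\nu_1\delta_1.$$
It follows that
$$\sum_{i=1}^2\frac{1-k(k-1)\nu_i-k^3\nu_1\nu_2}{z_i}=\sum_{i=1}^2\Big(\frac1{z_i}-\zeta_i+k\nu_i\delta_i\Big)=\sum_{i=1}^2(1+k\nu_i)\delta_i.$$
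So the right side of (\ref{JJ}) equals $G$. Formula (\ref{G0}) follows from (\ref{G}), (\ref{zero}) and the limits in Lemma \ref{lcurve}.
\end{proof}

Put
$$K=\frac{2(k+1)(k^2-1)}k.$$
By (\ref{mono}), $k^3\nu_1\nu_2<1/k$ and $k\nu_2g_2\leq\frac{k-1}k\gamma_2$. Since $f_i>\gamma_i$, formula (\ref{G}) gives
\begin{equation}\label{GK}
G>K-k\nu_1g_1.
\end{equation}

\subsubsection{Case: $2\leq k\leq5$}

\begin{lemma}\label{lsmall}
If $2\leq k\leq5$, then $G>0$ on the whole curve.
\end{lemma}

\begin{proof}
By (\ref{GK}) and $0<\nu_1<1$, it suffices to show that $kg<K$. For $k=2,3,4$ we have $kg<k(k-1)\gamma(0)=0,\,4,\,24$, while $K=9,\,64/3,\,75/2$.

Let $k=5$, so that $K=288/5$. Put $y_j=d_j/(z+d_j)\in(0,1]$ and $e_j=(1-d_j)/d_j$. The $e_j$ take each of the values $1\pm2/\sqrt5$ twice. By (\ref{ff}) and the inequality $5y-2y^2\leq2+y$,
$$g=\sum_j\big(e_j(5y_j-2y_j^2)-y_j\big)\leq\sum_j\big(2e_j+(e_j-1)y_j\big)\leq8+\frac4{\sqrt5}<10.$$
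Thus $5g<50<K$.
\end{proof}

\subsubsection{Case: $k\geq6$}

Now $G$ can change sign. We need several estimates in one variable. Put
$$\kappa=\frac{(k-1)(k-2)}{k+1},\qquad M=\frac{(k-1)(4k-3)}{20}.$$
Note that $\gamma'<0$ and $f'<0$.

\begin{lemma}\label{lest}
For $k\geq6$ and $z>0$ the following hold:
\begin{itemize}
\item[(i)] $\gamma\leq\frac{k-2}{k+1}\Lambda$ and $g\leq\kappa\Lambda$;
\item[(ii)] $z|\gamma'|\geq\frac18\Lambda\min\{z\Lambda,2\}$;
\item[(iii)] $|f'|\leq\frac92|\gamma'|$;
\item[(iv)] $-g'\geq(k-\frac92)|\gamma'|$ and $0<g\leq g(0)$;
\item[(v)] $|f'|\leq|f'(0)|$ and $z|f'|\leq M$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t_j=z/(z+d_j)\in(0,1)$ and $\tau=\sum_jt_j=z\Lambda$.

(i) The sequences $1/d_j$ and $d_j/(z+d_j)$ are oppositely ordered. By Chebyshev's sum inequality,
$$\Lambda\leq\frac1{k-1}\sum_j\frac1{d_j}\,\sum_j\frac{d_j}{z+d_j}=\frac{k+1}3(\Lambda-\gamma).$$
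This is the first bound. The second follows from $g<(k-1)\gamma$.

(ii) By (\ref{prod}) and (\ref{hyp}), $z\delta=1-\prod_j(1-t_j)$. Hence
$$2z^2|\gamma'|=z\Lambda-z\delta=\tau-1+\prod_j(1-t_j).$$
If $\tau\geq2$, the right side is at least $\tau/2$, as required. Let $\tau<2$. The largest of the $t_j$ is $t_1=t_{k-1}$, so all $t_j\leq\tau/2$. By concavity, $\log(1-t_j)\geq(2t_j/\tau)\log(1-\tau/2)$. Summing over $j$ gives $\prod_j(1-t_j)\geq(1-\tau/2)^2$. So $2z^2|\gamma'|\geq\tau^2/4$, as required.

(iii) By (\ref{ff}),
$$\Delta:=\tfrac92|\gamma'|-|f'|=\sum_j\frac{(1-d_j)(\frac12+4t_j)-d_j}{(z+d_j)^2}.$$

{\it Case: $z\leq d_1$.} Then all $t_j\leq1/2$, and so
$$(1-t_j)^2(1+8t_j)=1+t_j(6-15t_j+8t_j^2)\geq1.$$
Since $(z+d_j)^{-2}=(1-t_j)^2d_j^{-2}$, we obtain from (\ref{sums})
$$\Delta\geq\frac12\sum_j\frac{1-d_j}{d_j^2}-\sum_j\frac1{d_j}=\frac{(k^2-1)(k^2-34)}{90}>0.$$

{\it Case: $z>d_1$.} Then $t_1=t_{k-1}>1/2$. Also $t_2>1/5$, because $d_2\leq4d_1$. Thus $\tau>6/5$, and (i), (ii) give $z|\gamma'|/\gamma\geq\frac{3(k+1)}{20(k-2)}$. We have $z\gamma=\sum_j(1-d_j)t_j$ and $z^2|\gamma'|=\sum_j(1-d_j)t_j^2$. So by the Cauchy--Schwarz inequality
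$$\sum_j\frac{(1-d_j)t_j}{(z+d_j)^2}=\frac1{z^2}\sum_j(1-d_j)t_j^3\geq\frac{z|\gamma'|^2}{\gamma}\geq\frac{3(k+1)}{20(k-2)}|\gamma'|.$$
Chebyshev's sum inequality gives $\sum_jd_j(z+d_j)^{-2}\leq\frac k{2(k-1)}\sum_j(z+d_j)^{-2}$, which is equivalent to $\sum_jd_j(z+d_j)^{-2}\leq\frac k{k-2}|\gamma'|$. Consequently
$$\Delta\geq\Big(\frac12+\frac{3(k+1)}{5(k-2)}-\frac k{k-2}\Big)|\gamma'|=\frac{k-4}{10(k-2)}|\gamma'|>0.$$

(iv) The first bound follows from $g=k\gamma-f$ and (iii). So $g$ is strictly decreasing, and it tends to $0$ at infinity.

(v) By (\ref{ff}), $|f'|$ is decreasing. Moreover,
$$z|f'|=\sum_j\Big(\frac{1-d_j}{d_j}\,4t_j(1-t_j)^2+t_j(1-t_j)\Big)\leq\frac{16}{27}\gamma(0)+\frac{k-1}4\leq M,$$
where the last step uses $16/81<1/5$.
\end{proof}

\begin{lemma}\label{lkey}
Let $k\geq6$. At every point of the curve where $G\leq0$ we have $\dot G>0$.
\end{lemma}

\begin{proof}
At such a point (\ref{GK}) gives
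\begin{equation}\label{big}
k\nu_1g_1>K.
\end{equation}
By (\ref{mono}) and Lemma \ref{lest}(iv), both $\nu_1\nu_2(2k+2+\gamma_1+\gamma_2)$ and $\nu_2g_2$ are products of positive decreasing functions of $\xi$. So (\ref{G}) yields
$$\dot G\geq-|f_1'|\dot z_1-|f_2'|\dot z_2+k\nu_1g_1\,\omega+k\nu_1|g_1'|\dot z_1,\qquad\text{where }\ \omega=-\dot\nu_1/\nu_1>0.$$
Since $\sinh^2k\eta=z_1/\nu_1$, we have
$$\dot z_2/z_2=2c_2\dot\eta\leq2kC_2\dot\eta=\dot z_1/z_1+\omega.$$
Therefore
$$\dot G\geq\omega\big(k\nu_1g_1-z_2|f_2'|\big)+\frac{\dot z_1}{z_1}R,\qquad R=k\nu_1z_1|g_1'|-z_1|f_1'|-z_2|f_2'|.$$
The coefficient of $\omega$ exceeds $K-M>0$. It remains to prove that $R>0$. By (\ref{big}) and Lemma \ref{lest}(iv),
\begin{equation}\label{R}
R\geq\Big(k-\frac92\Big)K\,\frac{z_1|\gamma_1'|}{g_1}-z_1|f_1'|-z_2|f_2'|.
\end{equation}

{\it Case: $z_1\Lambda_1\geq2$.} By parts (i) and (ii) of Lemma \ref{lest}, $z_1|\gamma_1'|/g_1\geq1/(4\kappa)$. With part (v) we get
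$$R\geq\Big(k-\frac92\Big)\frac K{4\kappa}-2M=\frac{2k^4+15k^3-139k^2-113k-45}{20k(k-2)}.$$
The numerator has exactly one positive root by the Descartes rule, and it equals $105$ at $k=6$. So it is positive for all $k\geq6$.

{\it Case: $z_1\Lambda_1<2$.} By parts (iii) and (iv) of Lemma \ref{lest},
$$z_1|f_1'|\leq\frac92\,g(0)\,\frac{z_1|\gamma_1'|}{g_1}.$$
By (\ref{big}),
$$z_2\leq\frac{\sinh^2k\eta}{k^2}=\frac{z_1}{k^2\nu_1}<\frac{z_1g_1}{kK}.$$
Hence, by part (v) and (\ref{zero}),
$$z_2|f_2'|\leq\frac{|f'(0)|}{kK}\,z_1g_1=\frac{4k^2-1}{90(k+1)}\,z_1g_1<\frac{2k}{45}\,z_1g_1.$$
Next,
$$\Xi:=\Big(k-\frac92\Big)K-\frac92\,g(0)=\frac{k-1}{2k}\,\Pi,\qquad\Pi=k^3+2k^2-35k-18.$$
The polynomial
$$45\,\Pi-32(k-1)(k-2)^2=13k^3+250k^2-1831k-682$$
has exactly one positive root and equals $140$ at $k=6$. So it is positive for $k\geq6$, and
$$\frac{\Xi}{8\kappa^2}=\frac{(k+1)^2\,\Pi}{16k(k-1)(k-2)^2}>\frac{2(k+1)^2}{45k}>\frac{2k}{45}.$$
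Finally, parts (i) and (ii) give $|\gamma_1'|\geq\Lambda_1^2/8\geq g_1^2/(8\kappa^2)$. Inserting these bounds in (\ref{R}), we obtain
$$R\geq\Xi\,\frac{z_1|\gamma_1'|}{g_1}-\frac{2k}{45}\,z_1g_1\geq z_1g_1\Big(\frac\Xi{8\kappa^2}-\frac{2k}{45}\Big)>0.$$
This completes the proof.
\end{proof}

\subsubsection{The number of measures}

The preceding lemmas give our main result.

\begin{thm}\label{tmain}
Let $k\geq2$, $\theta>0$, $a=b>0$ and $c=1$. Let $\theta_c$ and $a_k$ be given by (\ref{thc}) and (\ref{ak}), with $a_k=\infty$ for $k\leq5$.
\begin{itemize}
\item[1.] If $\hat a\leq a_k$ (in particular, if $k\leq5$), then the Hamiltonian (\ref{Ha}) has exactly one TIGM for $\hat\theta\leq\theta_c$ and exactly three for $\hat\theta>\theta_c$.
\item[2.] If $k\geq6$ and $\hat a>a_k$, then there is $\theta_*=\theta_*(k,a)\in(\theta_0,\theta_c)$ such that the number of TIGMs is exactly
$$\begin{cases}
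1,&\text{if }\ \hat\theta<\theta_*,\\
3,&\text{if }\ \hat\theta=\theta_*,\\
5,&\text{if }\ \theta_*<\hat\theta<\theta_c,\\
3,&\text{if }\ \hat\theta\geq\theta_c.
\end{cases}$$
Here $\log\theta_*$ is the minimum of $B$ on the curve $\{A=\log\hat a\}$.
\end{itemize}
\end{thm}

\begin{proof}
For $\theta=1$ the solution is unique, so let $\theta>1$ and $a\geq1$. By Lemmas \ref{lred} and \ref{lcurve}, the number of TIGMs is $1+2\mathcal N$, where $\mathcal N$ counts the $\xi>0$ with $B(\xi,\eta(\xi))=\log\theta$.

Let $k\geq6$ and suppose that $G(\xi_0)\leq0$. By Lemma \ref{lkey}, $G<0$ immediately to the left of $\xi_0$. If $G$ had a zero in $(0,\xi_0)$, then at the largest such zero we would have $\dot G\leq0$, contrary to Lemma \ref{lkey}. So $G$ is negative, and hence strictly increasing, on $(0,\xi_0)$. It follows that $G$ has at most one zero, and that $G>0$ everywhere if $G(0+)\geq0$. By (\ref{G0}), $G(0+)\geq0$ is equivalent to $q\leq q_k$, that is, to $a\leq a_k$.

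Together with Lemma \ref{lsmall}, this shows that $G>0$ on the whole curve in case 1. By Lemmas \ref{lcurve} and \ref{lG}, $B$ is then an increasing bijection of $(0,\infty)$ onto $(\log\theta_c,\infty)$. So $\mathcal N=0$ for $\theta\leq\theta_c$ and $\mathcal N=1$ for $\theta>\theta_c$.

In case 2 we have $G(0+)<0$. Since $B\to\infty$, the function $G$ is positive somewhere, so it changes sign at exactly one point $\xi_*$. On $(0,\xi_*]$ the function $B$ decreases strictly from $\log\theta_c$ (not attained) to a value $\log\theta_*>0$. On $[\xi_*,\infty)$ it increases strictly to $\infty$. Thus $\mathcal N=0,1,2,1$ in the four listed ranges. The inequality $\theta_*>\theta_0$ follows from Theorem \ref{tgen}.
\end{proof}

\begin{rk}
For $a=1$ we have $q=1$ and $\theta_c=\theta_0$. So the lower bounds of \cite[Theorem 2]{HRV} are exact when $\hat\theta\neq\theta_0$. That theorem, as printed, includes $\hat\theta=\theta_0$ in the range with three measures, although the results it summarizes have strict inequalities. At these two values of $\theta$ the TIGM is unique.
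\end{rk}

The table gives rounded values of the tricritical point, computed from (\ref{thc}) and (\ref{ak}). As $k\to\infty$ we have $a_k\to5+2\sqrt6$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & $6$ & $7$ & $8$ & $10$\\
\hline
$a_k$ & $7.8\cdot10^4$ & $454$ & $137$ & $52.2$\\
\hline
$\theta_c(k,a_k)$ & $6.10$ & $2.54$ & $1.99$ & $1.61$\\
\hline
\end{tabular}
\end{center}

\begin{rk}
All our counts concern translation-invariant splitting measures. We make no claim about extremality or about other Gibbs measures. For a general non-symmetric emission term with $\hat\theta>\theta_0$ we have only the lower bound of Theorem \ref{tgen}, and we do not determine the exact number of TIGMs.
\end{rk}

\section{Interpretation of the results and applications in machine learning}

\subsection{Prediction of a hidden spin from the observed one}

Let $a=b$, $c=1$ and $\theta>1$. Let $\mu$ be a TIGM, with coordinates $\xi,\eta,r,N_1,N_2$ as in (\ref{NN}). By (\ref{marg}), its one-site law is proportional to
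$$\big(e^{-(k+1)\xi},\ \rho e^{-(k+1)\eta},\ \rho e^{(k+1)\eta},\ e^{(k+1)\xi}\big),\qquad\rho=rN_2/N_1.$$
Hence the log-odds of the hidden spin, given the observation at the same vertex, are
$$\log\frac{\mu(s(x)=1\,|\,\sigma(x))}{\mu(s(x)=-1\,|\,\sigma(x))}=(k+1)(\xi+\eta)-\sigma(x)\log\rho.$$
The first term is a bias that does not depend on the observation. It vanishes for the symmetric TIGM, and the other TIGMs come in pairs with opposite nonzero biases.

Theorem \ref{tmain} describes how this bias appears. If $\hat a\leq a_k$, it grows continuously from $0$ as $\theta$ passes $\theta_c$. If $\hat a>a_k$, biased measures appear already at $\theta_*<\theta_c$, with the nonzero bias $\pm(k+1)(\xi_*+\eta(\xi_*))$. For $\theta_*<\theta<\theta_c$ there is a weakly biased pair and a strongly biased pair. The weak pair merges with the symmetric measure at $\theta_c$.

\subsection{Applications to machine learning}

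\begin{itemize}
\item {\it Denoising.} Suppose that $\beta p$ is the log-likelihood of a binary symmetric channel with error probability $\varepsilon\in(0,1/2]$. Then $a=b=\varepsilon/(1-\varepsilon)$ and $c=1$, so Theorem \ref{tmain} covers every noise level. Five TIGMs occur for some coupling if and only if $k\geq6$ and $\varepsilon<1/(1+a_k)$. For $k=10$ this bound is about $0.019$.

\item {\it Belief propagation.} The solutions of (\ref{fix}) are the fixed points of belief propagation for the joint model on a $(k+1)$-regular graph in which all messages are equal. If $\hat\theta\leq\theta_0$, Theorem \ref{tgen} shows that there is exactly one such fixed point, whatever the emission parameters are. For $\hat\theta<\theta_0$ it depends smoothly on them, because $\Phi$ is a diffeomorphism.
\end{itemize}

\end{document}
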